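# A derivative-free algorithm of optimal cost for nearly singular holomorphic systems with rank defects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F_0$ be a holomorphic system of $n\ge2$ equations in $n$ complex unknowns, with an isolated zero of multiplicity $\mu$ and rank defect $r$. We consider all systems sufficiently close to $F_0$, and count the exact evaluations that a deterministic method needs, in the worst case, to multiply the number of correct digits of a sufficiently good approximate zero by $\lambda$. For every $F_0$ this number is $\kappa(F_0)\log\lambda$, up to a factor depending only on $n$ and an additive term independent of $\lambda$. The invariant $\kappa(F_0)$ is determined by the monomial systems into which $F_0$ can be deformed. For large $\mu$ it lies, up to constant factors, between $\log\mu/\log\log\mu$ and the $\min(r,n-1)$th power of this quantity. The upper bound is attained without derivatives and holds uniformly, however the zero splits into clusters.

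*MSC:* 65H10; 65Y20; 32S30.

*Keywords:* Singular nonlinear system; Rank defect; Cluster of zeros; Brown algorithm; Evaluation complexity

## 1. Introduction

We study a nonlinear system

$$F(x)=0 \tag{1.1}$$

that is singular or nearly so. Throughout, $n\ge2$, $\|\cdot\|$ is the maximum norm and $\Delta$ is the open unit polydisc of $\mathbb C^n$. We fix a map $F_0$ into $\mathbb C^n$, holomorphic near $\overline\Delta$, whose only zero in $\overline\Delta$ is the origin, and we write

$$\operatorname{rank}F_0'(0)=n-r,\qquad \dim\mathcal O_0/(F_0)=\mu . \tag{1.2}$$

Any isolated zero takes this form after translation and scaling. The map $F$ is an unknown member of

$$\mathcal U(\eta)=\{F\text{ holomorphic on }\Delta:\ \sup\nolimits_\Delta\|F-F_0\|\le\eta\}.$$

For small $\eta$ it has $\mu$ zeros, counted with multiplicity. They may coincide, or form clusters within clusters at arbitrary scales.

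Fast convergence at an exactly singular zero can be obtained in several ways. In one variable there is Schröder's iteration [18]. For systems there are bordering and tensor methods under nondegeneracy conditions [12,17], and deflation [11,15]. Lecerf's iteration [14] works in an adic setting, with an overhead quadratic in $\mu$. For rank defect one, Karapetyants, Kolmogorov and Zapata [13] obtain superlinear convergence from values and Jacobians.

Ge, Xia and Liu [9] sought a quadratically convergent method for rank defects larger than one that uses function values only. They modified the algorithm of Brown and Brent [3,5] by composing each dependent equation with an affine map. We keep their aim, and their idea of repairing an equation by substitution, but we do not use their convergence theorem. Their transformed equation (2.6) has the value $(\nabla f_j(x^*)-v_s)^{\mathrm T}(x_k-x^*)+O(\|x_k-x^*\|^2)$ at the solution, and their proof does not account for this first-order term.

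Exact singularity is destroyed by an arbitrarily small change of the data, so one wants bounds that hold throughout $\mathcal U(\eta)$. Less is known here. Giusti, Lecerf, Salvy and Yakoubsohn [10] approach a cluster of rank defect one quadratically, down to a distance comparable with its diameter. Burr and Leykin [6] isolate certain clusters of higher defect. Renegar [16] obtains a doubly logarithmic dependence on the accuracy for polynomial systems given by their coefficients. None of these works determines how many evaluations a given singularity forces on the systems near it.

We pose this question as follows. A deterministic method receives $x_0$ and $\delta$, and is told that $F\in\mathcal U(\eta)$ has a zero within $\delta$ of $x_0$. It evaluates $F$ exactly at adaptively chosen points of $\Delta$. It must return a point within $\delta^\lambda$ of a zero that lies within $2\delta$ of $x_0$. Let $\mathcal N(\eta,\delta,\lambda)$ be the least worst-case number of evaluations. Other computation is not counted.

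**Definition 1.1.** Let $m=(m_1\le\dots\le m_n)$ be positive integers. A map $F$ *has the box $m$* at $a$ if, in some local holomorphic coordinates $u$ centred at $a$, all its components lie in the ideal $(u_1^{m_1},\dots,u_n^{m_n})$. The box $m$ is *adjacent* to $F_0$ if for every $\eta>0$ some $F\in\mathcal U(\eta)$ has it at some point. Put

$$L(t)=\frac{\log(t+15)}{\log\log(t+15)},\qquad \kappa(F_0)=\max_{m\text{ adjacent to }F_0}\ \prod_{j=2}^nL(m_j). \tag{1.3}$$

An adjacent box satisfies $\prod m_j\le\mu$, so the maximum is over a finite set.

**Theorem 1.1.** *There are $c,C>0$, depending only on $n$, with the following property. For every $F_0$ as above and every sufficiently small $\eta>0$ there are $\delta_0,C_0>0$ such that*

$$c\,\kappa(F_0)\log\lambda-C_0\ \le\ \mathcal N(\eta,\delta,\lambda)\ \le\ C\,\kappa(F_0)\log\lambda+C_0\qquad(0<\delta\le\delta_0,\ \lambda\ge1).$$

*The lower bound remains true, with constants depending also on $b$, if each evaluation returns all derivatives of order less than a fixed $b$.*

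In Section 5 we show that, up to factors depending on $n$,

$$L(\mu)\lesssim\kappa(F_0)\lesssim L(\mu)^{\min(r,n-1)}.$$

Thus the asymptotic cost of doubling the accuracy is polylogarithmic in $\mu$, uniformly over all ways of splitting the zero. Conversely, every zero of high multiplicity is expensive for some nearby systems. Both ends of the range occur, and $\kappa$ is not determined by $\mu$ and $r$.

Several ideas are borrowed. The variables are eliminated one at a time, as in [5]. Our coordinates are a form of the Tschirnhaus transformation and of the maximal contact used in resolution of singularities; see [1] for a weighted version. Sums of roots are read from a logarithmic derivative, as in [8]. Perturbations that preserve all earlier evaluations go back to [4], and were recently used in [7].

Section 2 constructs the algorithm, and Section 3 proves the upper bound. Section 4 proves the lower bound. Section 5 contains examples and a comparison.

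## 2. The algorithm

We first construct a cheap step for an exact singularity of known discrete type. We then give an outer iteration that does not know the type and survives its changes from one scale to another.

Let $G$ be a holomorphic germ from $(\mathbb C^n,0)$ to itself, of multiplicity at most $\mu$. The ideal $(G)$ contains $\mathfrak m^\mu$, where $\mathfrak m$ is the maximal ideal. Hence $\|G(x)\|\ge c\|x\|^\mu$ near $0$, and $G$ has order at most $\mu$ on every submanifold of positive dimension through $0$.

We construct coordinates $u_j=x_j-\tau_j(x_{j+1},\dots,x_n)$ in $n$ stages. At stage $j$ we write $y=(x_{j+1},\dots,x_n)$. For a vector $w$ of $j$ positive integers, $\operatorname{ord}_w$ is the weighted order with weights $w$ on the first $j$ current coordinates and weight $1$ on the others. The order of a map is the least order of a component.

Stage $j$ starts with coordinates $(u_1,\dots,u_{j-1},x_j,y)$ and the following data:

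- a finite set $\mathcal W_j$ of pairs $(w,N)$ with $w_j=1$, $N\ge1$ and $\operatorname{ord}_wG\ge N$;
- a distinguished pair $(w^j,N_j)\in\mathcal W_j$, and a component $g_j$ of $G$ with $\operatorname{ord}_{w^j}g_j=N_j$ whose initial form has no monomial in $u_1,\dots,u_{j-1}$ alone.

For $j=1$ the only pair is $((1),\operatorname{ord}G)$. Restriction to $u_1=\dots=u_{j-1}=0$ shows that $N_j\le\mu$.

Let $P_j(u,t)$ be the initial form of $g_j$ at $x_j=t$, $y=0$. After a shear $y\mapsto y-x_jv$, with $v\in\{0,\dots,\mu\}^{n-j}$, we may assume $P_j\ne0$. Since $t$ divides $P_j$, also $\partial_tP_j\ne0$. By weighted homogeneity we can choose $c^j\in\{0,\dots,2\mu\}^{j-1}$ with

$$P_j(c^j,1)\ne0,\qquad\partial_tP_j(c^j,1)\ne0 .$$

Now substitute a curve into the equation:

$$H_j(s,\tau,y)=g_j\big|_{u_i=c^j_is^{w^j_i}\ (i<j),\ \ x_j=\tau+s}. \tag{2.1}$$

At $y=0$, the lowest form of $H_j$ in $(s,\tau)$ is

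$$P_j(c^j,1)s^{N_j}+\partial_tP_j(c^j,1)\,\tau s^{N_j-1}+\cdots .$$

By Weierstrass preparation, $H_j$ is a unit times a Weierstrass polynomial $W_j$ of degree $N_j$ in $s$. The sum $p_j(\tau,y)$ of the roots of $W_j$ satisfies $p_j(0)=0$ and $\partial_\tau p_j(0)\ne0$. Define $\tau_j$ by

$$p_j(\tau_j(y),y)=0,\qquad\tau_j(0)=0 .$$

Replacing $x_j$ by $u_j=x_j-\tau_j(y)$ does not change the orders recorded in $\mathcal W_j$.

If $j<n$, let $E_j$ be the largest integer $E$ such that $\operatorname{ord}_{Ew}G\ge EN$ for all $(w,N)\in\mathcal W_j$. Then $1\le E_j\le\mu$, the upper bound coming from restriction to $u_1=\dots=u_j=0$. Choose a pair $(w,N)$ for which the inequality fails at $E_j+1$, and put

$$w^{j+1}=((E_j+1)w,1),\qquad N_{j+1}=\operatorname{ord}_{(E_j+1)w}G<(E_j+1)N .$$

Let $g_{j+1}$ be a component attaining this order. Its initial form has no monomial in $u_1,\dots,u_j$ alone, because such monomials have weight at least $(E_j+1)N$. The set $\mathcal W_{j+1}$ consists of this new distinguished pair and all pairs $((E_jw,1),E_jN)$ with $(w,N)\in\mathcal W_j$. This completes stage $j$.

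Put $\pi_{ij}=E_i\cdots E_{j-1}$, with $\pi_{jj}=1$, and

$$\ell_j=\log(\pi_{1j}+15),\qquad k_j=\max\{2,\lfloor\ell_j^{1/n}\rfloor\}.$$

By induction,

$$\pi_{ij}\le w^j_i\le2^n\pi_{ij}. \tag{2.2}$$

The shears, the indices of the $g_j$, and the integers $E_j,w^j,N_j,c^j$ form a *type* $\theta$ of $G$. For given $n$ and $\mu$ there are finitely many types.

Let $z_j(y)$ be the point with $u_1=\dots=u_j=0$ whose last coordinates are $y$. The next procedure works in the sheared coordinates and uses only the type and values of $G$. It approximates $z_j(y)$ and the Taylor polynomial of $\tau_j$ at $y$.

**Algorithm 2.1** ($\mathrm{Refine}_j(x,\varepsilon,K)$, $K\ge1$).

*Step 0:* Set $\rho=\varepsilon^{2^{j-1}}$, $J=13K$, $K'=2^{n+1}+54K$, $y=x_{>j}$, $\xi_{>j}=y$ and $\xi_j=x_j+\rho$.

*Step 1:* For $i=j-1,\dots,1$ do the following.

- Set $\tilde x=(x_1,\dots,x_i,\xi_{>i})$, $\varepsilon_i=\varepsilon^{2^{j-1-i}}$ and $e=1$.
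- While $e<\pi_{ij}$, replace $\tilde x$ by the point returned by $\mathrm{Refine}_i(\tilde x,\varepsilon_i^e,2k_i)$, and replace $e$ by $\min(k_ie,\pi_{ij})$.
- Let $T_i$ be the polynomial returned by $\mathrm{Refine}_i(\tilde x,\varepsilon_i^{\pi_{ij}},K')$. Set $\xi_i=T_i(\xi_{>i})+c^j_i\rho^{w^j_i}$.

*Step 2:* Set $h=\rho^{N_j+27K}$. From forward differences on the grid $\xi+h\{0,\dots,J\}^n$, form an approximation $\hat g$ to the Taylor polynomial of degree $J$ of $g_j$ at $\xi$.

*Step 3:* Define $\Xi(s,\tau,y')$ by $\Xi_{>j}=y'$, $\Xi_j=\tau+s$, and $\Xi_i=T_i(\Xi_{>i})+c^j_is^{w^j_i}$ for $i<j$. Set $\hat H=\hat g\circ\Xi$.

*Step 4:* Let $\mathcal D=s\,\partial_s$. Let $\chi$ be the polynomial of degree $10K$ that equals $1$ at $-1$ and vanishes at the other integers in $[-5K,5K]$. Let $\hat p(\tau,y')$ be the Taylor polynomial of degree $2K$ at $(x_j,y)$ of

$$\big[s\,\chi(\mathcal D)(\mathcal D\hat H/\hat H)\big]_{s=\rho}.$$

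*Step 5:* Start from $T_j=x_j$ and repeat $2K$ times

$$T_j\leftarrow T_j-\hat p(T_j,y')/\partial_\tau\hat p(x_j,y),$$

discarding terms of degree greater than $K$ in $y'-y$.

*Step 6:* Set $x^+_{>j}=y$ and $x_i^+=T_i(x^+_{>i})$ for $i=j,\dots,1$. Return $x^+$ and $T_j$.

End of Algorithm 2.1.

The *$\theta$-step with parameter $\varepsilon$* is the call $\mathrm{Refine}_n(x,\varepsilon,2k+1)$, where $k=k_n$. It is a fixed finite sequence of evaluations and arithmetic operations. It commutes with translations, so it can be applied to any $F$ without knowing where the zero is.

We also need a safe but expensive step. A *Taylor step* from $(x,e)$ approximates the Taylor polynomial of degree $2\mu$ of $F$ at $x$, by forward differences with increment $e^{2\mu+1}$. It returns $(x^+,e^2)$, where $x^+$ minimizes the norm of this polynomial on $\|x^+-x\|\le e$. It uses $(2\mu+1)^n$ evaluations.

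Let $\Theta$ be the list of those types whose step uses at most $C_1\kappa(F_0)\log k$ evaluations, where $C_1=C_1(n)$ is the constant of Lemma 3.3. Let $\Omega$ be a power of $2$ that is at least $\mu+2$ and at least every $k$ occurring in $\Theta$.

**Algorithm 2.2.** Given $x_0$, $\delta$ and $\lambda$.

*Step 0:* Make one Taylor step from $(x_0,\delta)$, and call the result $(X_0,e_0)$. Let $\theta$ be the first type in $\Theta$, and set $t=0$.

*Step 1:* If $5e_t\le\delta^\lambda$, return $X_t$. Otherwise set $e_{t+1}=e_t^\Omega$ and $\varepsilon=(3e_t)^{2^{-n}}$. Let $S$ be the least integer with $k^S\ge\Omega^2$.

*Step 2:* Starting from $X_t$, make $S$ successive $\theta$-steps with parameters $\varepsilon,\varepsilon^k,\dots,\varepsilon^{k^{S-1}}$. Accept the result $\tilde X$ if no division by zero or evaluation outside $\Delta$ was attempted, and

$$\|\tilde X-X_t\|\le4e_t,\qquad\|F(\tilde X)\|\le e_{t+1}^{\mu+1}. \tag{2.3}$$

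*Step 3:* If $\tilde X$ is accepted, set $X_{t+1}=\tilde X$. Otherwise obtain $X_{t+1}$ by $\log_2\Omega$ Taylor steps from $(X_t,e_t)$, and replace $\theta$ by the next type in $\Theta$, cyclically.

*Step 4:* Increase $t$ by one and go to Step 1.

End of Algorithm 2.2.

**Remark.** Algorithm 2.2 depends on $F_0$ only through $\mu$ and $\kappa(F_0)$. The main point of its analysis is that the number of rejections is bounded independently of $F$, $\delta$ and $\lambda$.

## 3. Convergence analysis

In Lemmas 3.1–3.3 the germ $G$ and a type of $G$ are fixed, and constants in $O(\cdot)$ may depend on them. Define

$$\gamma_n=0,\qquad\gamma_j(y)=(|u_{j+1}|+\gamma_{j+1})^{E_j}.$$

Each $\gamma_j$ is a Lipschitz function of $y=(x_{j+1},\dots,x_n)$ near $0$.

**Lemma 3.1.** *Write $w=w^j$ and $N=N_j$, and express $g_j$ in the coordinates $(u_1,\dots,u_j,y)$.*

1. *For bounded $v$, and small $y$ and $s\ne0$ with $\gamma_j(y)\le|s|$,*

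$$s^{-N}g_j(s^{w_1}v_1,\dots,s^{w_j}v_j,y)=P_j(v)+O\big(\gamma_j(y)/|s|+\|y\|+|s|\big). \tag{3.1}$$

2. *The roots of $W_j(\cdot,\tau,y)$ are $O(|\tau-\tau_j(y)|+\gamma_j(y))$.*

**Proof.** Expand $G=\sum_\alpha G_\alpha(y)u_1^{\alpha_1}\cdots u_j^{\alpha_j}$. We claim that, for every $(w,N)\in\mathcal W_j$,

$$G_\alpha(y)=O\big(\gamma_j(y)^{N-\langle w,\alpha\rangle}\big)\qquad\text{if }\langle w,\alpha\rangle<N .$$

For $j=n$ these coefficients vanish. For $j<n$, put $e=E_j(N-\langle w,\alpha\rangle)$ and expand $G_\alpha$ in powers of $u_{j+1}$. The claim at level $j+1$, for the pair $((E_jw,1),E_jN)$, shows that the coefficient of $u_{j+1}^l$ is $O(\gamma_{j+1}^{e-l})$ for $l<e$. Hence $G_\alpha=O((|u_{j+1}|+\gamma_{j+1})^e)$, which proves the claim by descending induction.

In (3.1), the terms of weight less than $N$ therefore contribute $O(\gamma_j/|s|)$. Those of weight $N$ contribute $P_j(v)+O(\|y\|)$, and the others contribute $O(|s|)$.

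For (2), take $v=(c^j,1+(\tau-\tau_j(y))/s)$. Then (3.1) shows that $H_j\ne0$ whenever $s$ and $y$ are small and $|s|$ exceeds a large multiple of $|\tau-\tau_j(y)|+\gamma_j(y)$. The roots of $W_j$ tend to $0$ with $(\tau,y)$, so they obey the stated bound. □

**Lemma 3.2.** *Fix $j$ and $K$. Let $\varepsilon\to0$ and $x\to0$ in such a way that*

$$x-z_j(y)=O(\rho^2),\qquad\gamma_j(y)=O(\rho^2). \tag{3.2}$$

*Allow errors of size at most $\varepsilon^A$ in the values of $G$, where $A$ is a large integer depending only on the type, $j$ and $K$. Then, uniformly in the errors:*

1. *$\mathrm{Refine}_j(x,\varepsilon,K)$ is eventually well defined, and evaluates $G$ only within $O(\varepsilon)$ of $x$;*
2. *the coefficients of $T_j$ differ by $O(\rho^K)$ from those of the Taylor polynomial of degree $K$ of $\tau_j$ at $y$;*
3. *$x^+=z_j(y)+O(\rho^K)$.*

**Proof.** We use induction on $j$, and write $w,N,c,H,p$ for $w^j,N_j,c^j,H_j,p_j$.

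*Step 1.* By (3.2), $u_j(\xi)=O(\rho)$. Suppose that $u_l(\xi)=O(\rho^{\pi_{lj}})$ for $i<l\le j$. The definition of $\gamma_i$ then gives $\gamma_i(\xi_{>i})=O(\rho^{\pi_{ij}})$. Moreover, the initial $\tilde x$ is within $O(\rho)$ of $z_i(\xi_{>i})$.

For a call with parameter $\varepsilon_i^e$, condition (3.2) requires that $\tilde x-z_i(\xi_{>i})$ and $\gamma_i(\xi_{>i})$ be $O(\rho^e)$. This holds for $e=1$. By induction, each call in the loop reduces the first quantity to $O(\rho^{k_ie})$. So all the calls are legitimate, and the coefficients of $T_i$ have errors

$$O(\rho^{\pi_{ij}K'/2})=O(\rho^{w_i+27K}), \tag{3.3}$$

by (2.2). In particular $u_i(\xi)=O(\rho^{\pi_{ij}})$, and we can pass to the next $i$.

*Steps 2 and 3.* If $\varepsilon^A\le h^{J+1}$, the coefficients of $\hat g$ have errors $O(h)$. Rescale by writing

$$(s,\tau,y')=(\rho,x_j,y)+\rho^2\zeta .$$

For $\|\zeta\|\le1$ we have $\gamma_j(y')=O(\rho^2)$. By (3.1), the holomorphic function

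$$\tilde g(v,\zeta)=\rho^{-N}g_j(\rho^{w_1}v_1,\dots,\rho^{w_j}v_j,y')$$

is bounded for bounded $v$ and $\|\zeta\|\le1$. We have $\rho^{-N}H=\tilde g(v(\zeta),\zeta)$, where

$$v_i=c_i(s/\rho)^{w_i}\quad(i<j),\qquad v_j=(\tau+s-\tau_j(y'))/\rho$$

are bounded and holomorphic. Its value at $\zeta=0$ tends to $P_j(c,1)\ne0$.

The function $\rho^{-N}g_j\circ\Xi$ is obtained by adding $\rho^{-w_i}(T_i-\tau_i)(\Xi_{>i})$ to $v_i$ for $i<j$. By (3.3), these additions have $J$-jets of size $O(\rho^{27K})$ at $\zeta=0$. Replacing $g_j$ by $\hat g$ causes an error of the same size. So the $J$-jet of $\log(\hat H/H)$ in $\zeta$ is $O(\rho^{27K})$. In the original variables, its derivatives of order at most $J$ are $O(\rho^{27K-2J})=O(\rho^K)$.

*Step 4.* Let $(\tau,y')$ be within $\rho^2$ of $(x_j,y)$. By Lemma 3.1, the roots of $W_j$ are $O(\rho^2)$. Near $s=\rho$ we therefore have

$$\mathcal DH/H=N+\sum_{l\ge1}a_ls^{-l}+\sum_{l\ge1}b_ls^l,\qquad|a_l|\le N(C\rho^2)^l,\quad|b_l|\le C^l .$$

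Here $a_l$ is the $l$th power sum of the roots, so $a_1=p$. Since $\chi(\mathcal D)s^l=\chi(l)s^l$,

$$\big[s\,\chi(\mathcal D)(\mathcal DH/H)\big]_{s=\rho}=p+O(\rho^{5K+2}).$$

By Cauchy's estimates, the derivatives of the remainder of order at most $2K$ at $(x_j,y)$ are $O(\rho^{K+2})$. Replacing $H$ by $\hat H$ involves derivatives of $\log(\hat H/H)$ of order at most $12K+1\le J$. Thus $\hat p$ is the Taylor polynomial of degree $2K$ of $p$, with coefficient errors $O(\rho^K)$.

*Step 5.* First use the exact Taylor polynomial of $p$, and do not truncate. On $\|y'-y\|\le\rho^2$, its remainder along the iterates is $O(\rho^{4K+2})$. The $l$th iterate therefore differs from $\tau_j(y')$ by $O(\rho^{2l+2})$, for $l\le2K$. By Cauchy's estimates, the $K$-jet of the last iterate has error $O(\rho^{2K+2})$.

This jet is a fixed polynomial function of the coefficients of $p$ and of $1/\partial_\tau p(x_j,y)$, all of which are bounded. Using $\hat p$ changes it by $O(\rho^K)$. This proves (2).

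*Step 6.* Successively for $i=j-1,\dots,1$, the point $x^+_{>i}$ is within $O(\rho)$ of $\xi_{>i}$. So (3.3) and Taylor's theorem give $x_i^+-\tau_i(x^+_{>i})=O(\rho^K)$, which proves (3).

Finally, every parameter in the recursion is a fixed positive integer power of $\varepsilon$. Hence one $A$ suffices for all calls, and (1) follows from the estimates above. □

Fix one $A$ that suffices for the $\theta$-steps of all the finitely many types. We say that a $\theta$-step *succeeds on* $(G,\varepsilon)$ if the following holds for every starting point with $\|x\|\le\varepsilon^{2^n}$ and all evaluation errors of size at most $\varepsilon^A$: the step is well defined, its evaluation points have norm at most $\varepsilon^{1/2}$, and its result has norm at most $\varepsilon^{2^nk}$.

**Lemma 3.3.** *Let $\theta$ be a type of $G$. The $\theta$-step succeeds on $(G,\varepsilon)$ for all small $\varepsilon$. Moreover, $G$ has at $0$ a box $m$ such that the step uses at most $C_1\log k\prod_{j\ge2}L(m_j)$ evaluations, where $C_1$ depends only on $n$.*

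**Proof.** The first assertion is Lemma 3.2 for $j=n$, since $2^{n-1}(2k+1)>2^nk$.

The set $\mathcal W_n$ contains the pair $((\pi_{1n},\dots,\pi_{nn}),N_1\pi_{1n})$. Every monomial $u^\alpha$ of $G$ thus satisfies $\sum_i\alpha_i\pi_{in}\ge\pi_{1n}$, so $\alpha_i\ge\pi_{1i}/n$ for some $i$. Hence $G$ has the box $m_i=\lceil\pi_{1i}/n\rceil$.

In the rest of the proof, implied constants depend only on $n$. Put $\kappa_j=\prod_{i=2}^jL(\pi_{1i})$. We have $\log k_j\asymp\log\ell_j$, and hence

$$k_j^n\lesssim\ell_j\lesssim\kappa_j\log k_j,\qquad\kappa_{j-1}\ell_j\asymp\kappa_j\log k_j\quad(j\ge2).$$

We show by induction that $\mathrm{Refine}_j(\cdot,\cdot,K)$ uses $O(K^n+\kappa_j\log k_j)$ evaluations. Step 2 uses $O(K^n)$. For each $i<j$, the loop in Step 1 makes $O(\ell_j/\log k_i)$ calls, each costing $O(\kappa_i\log k_i)$. Their total is $O(\kappa_{j-1}\ell_j)$. The final call for each $i$ costs $O(K^n+\kappa_i\log k_i)$. This proves the bound.

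Taking $j=n$ and $K=2k+1$ gives $O(\kappa_n\log k)$, and $\kappa_n\lesssim\prod_{j\ge2}L(m_j)$. □

From now on, constants may depend on $F_0$ but not on $F$.

**Lemma 3.4.** *For small $\eta$, all $F\in\mathcal U(\eta)$ and all $x\in\Delta$,*

$$\operatorname{dist}(x,F^{-1}(0))\le C\|F(x)\|^{1/\mu}. \tag{3.4}$$

*If $e$ is small and $F$ has a zero within $e$ of $x$, then the Taylor step from $(x,e)$ returns a point within $e^2$ of a zero.*

**Proof.** Let $2\varsigma$ be the minimum of $\|F_0\|$ on $1/4\le\|x\|\le1$, and let $\eta\le\varsigma/2$. By Rouché's theorem, $F$ is a proper map of degree $\mu$ over the polydisc $\|Y\|<\varsigma$. We may assume $\|F(x)\|<\varsigma$.

Choose a linear form $\phi$ of norm $1$ such that $|\phi(a-x)|\ge c\|a-x\|$ for each of the at most $\mu$ zeros $a$ of $F$. A form outside a set of small measure has this property, with $c=c(n,\mu)$. The function

$$\Psi(Y)=\prod_{F(z)=Y}\phi(z-x),$$

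with multiplicities counted, is holomorphic and bounded by $2^\mu$. It vanishes at $Y=F(x)$. The Schwarz lemma gives $|\Psi(0)|\le C\|F(x)\|$, and (3.4) follows.

The polynomial in the Taylor step differs from $F$ by $O(e^{2\mu+1})$ on the ball of radius $e$, which contains a zero. Hence $\|F(x^+)\|=O(e^{2\mu+1})$. By (3.4), the distance from $x^+$ to a zero is $O(e^{2+1/\mu})$, which is at most $e^2$ for small $e$. □

The range of $\varepsilon$ in Lemma 3.3 depends on $G$, and it shrinks as $G$ approaches a worse singularity. The next lemma shows that it shrinks at most polynomially. Put $d=\max(2A+1,\mu)$. Distances between polynomial maps are measured by their coefficients and truncated at $1$. The distance to the empty set is $1$.

**Lemma 3.5.** *There are constants $c,q,\eta_0>0$ and compact sets*

$$\mathcal K_0\supset\mathcal K_1\supset\dots\supset\mathcal K_{s+1}=\emptyset$$

*of polynomial maps of degree at most $d$ vanishing at $0$, with the following properties.*

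1. *If $F\in\mathcal U(\eta_0)$ and $F(a)=0$, the Taylor polynomial of degree $d$ of $F(a+\cdot)$ belongs to $\mathcal K_0$.*
2. *For every $G\in\mathcal K_i\setminus\mathcal K_{i+1}$ there is $\theta\in\Theta$ whose step succeeds on $(G,\varepsilon)$ for all $\varepsilon<c\operatorname{dist}(G,\mathcal K_{i+1})^q$.*

**Proof.** Only finitely many boxes have $\prod m_j\le\mu$. So there is a small $\eta_1$ such that every box occurring in $\mathcal U(\eta_1)$ is adjacent to $F_0$.

Let $G_0$ be the Taylor polynomial of degree $d$ of $F_0$ at $0$. Let $\mathcal K_0$ be a closed ball about $G_0$, so small that $F_0+G-G_0\in\mathcal U(\eta_1)$ for all $G\in\mathcal K_0$. Then (1) holds for small $\eta_0$, because the zeros of $F$ tend to $0$ with $\eta_0$.

The map $F_0+G-G_0$ has multiplicity at most $\mu$ at $0$, and it differs from $G$ by terms in $\mathfrak m^{\mu+1}$. By Nakayama's lemma, the two maps generate the same ideal. Hence $G$ has multiplicity at most $\mu$, and all its boxes at $0$ are adjacent to $F_0$. By Lemma 3.3, every type of $G$ belongs to $\Theta$. Consequently

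$$\sigma(G)=\max_{\theta\in\Theta}\ \sup\{\sigma\in[0,1]:\ \text{the $\theta$-step succeeds on }(G,\varepsilon)\text{ for all }0<\varepsilon<\sigma\}$$

is positive on $\mathcal K_0$.

Success is expressed by a first-order formula in $\varepsilon$ and the real and imaginary parts of the coefficients of $G$. By the Tarski–Seidenberg theorem, $\sigma$ is semialgebraic. Let $\mathcal K_{i+1}$ be the closure of the set of discontinuities of $\sigma|_{\mathcal K_i}$. It is semialgebraic and has smaller dimension than $\mathcal K_i$, so the chain ends.

We use the following form of the Łojasiewicz inequality [2, Section 2.6]. If $f$ is continuous and semialgebraic on a compact semialgebraic set, and $g$ is continuous and semialgebraic on $\{f\ne0\}$, then $f^qg$ is bounded for some positive integer $q$. Applying it on $\mathcal K_i$ to $f=\operatorname{dist}(\cdot,\mathcal K_{i+1})$ and $g=1/\sigma$ gives (2). □

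**Theorem 3.1 (Convergence theorem).** *For sufficiently small $\eta$ and $\delta$, Algorithm 2.2 solves the problem of Section 1 for every $F\in\mathcal U(\eta)$. It uses at most $(3C_1+1)\kappa(F_0)\log\lambda+C_0$ evaluations, where $C_0$ depends only on $F_0$.*

**Proof.** Fix $F$ and $x_0$, and let the iteration run without stopping. By Lemma 3.4 and (2.3), each $X_t$ is within $e_t$ of a zero, and $\|X_{t+1}-X_t\|\le4e_t$. So $X_t$ converges to a zero $a$, and

$$\|X_t-a\|\le5e_t,\qquad\|x_0-a\|\le\delta+5\delta^2\le2\delta .$$

Thus the returned point is correct. If iteration $t$ is rejected, its Taylor steps move the point by at most $2e_t$, and therefore

$$\|X_t-a\|\le2e_t+5e_{t+1}\le3e_t. \tag{3.5}$$

Let $G\in\mathcal K_0$ be the Taylor polynomial of degree $d$ of $F(a+\cdot)$. Put $d_i=\operatorname{dist}(G,\mathcal K_i)$, so that $0=d_0\le\dots\le d_{s+1}=1$. For $i\le s$, let $G_i$ be a nearest point of $\mathcal K_i$ to $G$. Set

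$$Q=\max\{2^{n+1}q,\ \Omega^3(A+1)\}.$$

Call $t$ *$i$-good* if $d_i\le e_t^Q$ and $d_{i+1}\ge e_t^{1/Q}$. For each $i$, the $i$-good values of $t$ form an interval.

If $t$ is not good for any $i$, then some $d_i$ lies in $(e_t^Q,e_t^{1/Q})$. Since $e_{t+1}=e_t^\Omega$, this happens for at most

$$(s+1)(1+2\log Q/\log\Omega) \tag{3.6}$$

values of $t$.

Now let $t$ be $i$-good. Then $\operatorname{dist}(G_i,\mathcal K_{i+1})\ge e_t^{1/Q}/2$. Let $\theta_i$ be the type that Lemma 3.5 assigns to $G_i$; it does not depend on $t$. For small $\delta$, the choice of $Q$ ensures that its step succeeds on $(G_i,\varepsilon')$ for all $\varepsilon'\le(3e_t)^{2^{-n}}$.

Every parameter $\varepsilon'$ used in iteration $t$ is at least $e_t^{\Omega^3}$. Hence, for $\|x\|\le(\varepsilon')^{1/2}$,

$$\|F(a+x)-G_i(x)\|\le C(\varepsilon')^{(d+1)/2}+Cd_i\le(\varepsilon')^A .$$

So the values of $F$ are admissible inexact values of $G_i(\cdot-a)$.

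Suppose that iteration $t$ uses $\theta_i$ and is rejected. By (3.5), its starting point satisfies the hypothesis in the definition of success. Induction over the evaluations shows that each evaluation point lies in the ball above, so each answer is admissible. All $S$ steps therefore succeed, and

$$\|\tilde X-a\|\le(3e_t)^{k^S}\le(3e_t)^{\Omega(\mu+2)}.$$

Together with (3.5), this implies both tests in (2.3), a contradiction.

Within the interval of $i$-good iterations, the algorithm thus never leaves $\theta_i$ once it has reached it. That interval contains at most $|\Theta|$ rejections. With (3.6), the total number of rejections is bounded in terms of $F_0$ alone, and so is the total cost of the Taylor steps.

Finally, $S\log k\le3\log\Omega$, so Step 2 costs at most $(3C_1+1)\kappa(F_0)\log\Omega$ evaluations. Since $e_t=\delta^{2\Omega^t}$, the algorithm stops after at most $\lceil\log\lambda/\log\Omega\rceil$ iterations. □

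**Remark.** No starting point is needed to find some zero. By (3.4), the point of least residual on a fixed fine grid can serve as $x_0$. Hence a zero of every $F\in\mathcal U(\eta)$ is found to accuracy $\epsilon$ with $C\kappa(F_0)\log\log(1/\epsilon)+O(1)$ evaluations, uniformly in $F$.

## 4. The lower bound

In this section an evaluation, or *query*, returns all derivatives of order less than $b$, where $b\ge1$ is fixed. Let $\mathcal A$ be the algebra of bounded holomorphic functions on $\Delta$, with the supremum norm.

Fix integers $1\le m_1\le\dots\le m_n$ and functions $u^0_i\in\mathcal A$ of norm at most $1$. A *datum of level $j$* is a family $\omega=(\varphi_i,a_{il})_{l<i\le j}$ in $\mathcal A$. Its norm is the largest norm of a member. It defines

$$u_i=u_i^0+\varphi_i,\qquad f_i=u_i^{m_i}+\sum_{l<i}a_{il}f_l,\qquad U(p)=\max_{i\le j}|u_i(p)| . \tag{4.1}$$

The idea is that the unknown coefficients $a_{il}$ conceal $u_i$ until the earlier equations have been solved very accurately.

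**Definition 4.1.** Let $\Lambda\ge1$. Property $\mathcal P_j(T,\Lambda)$ means that there is $\varepsilon_0>0$ for which the following holds. Take any $0<\varepsilon\le\varepsilon_0$, any datum of level $j$ with $\|\omega\|\le1-\varepsilon$, any $q\in\mathcal A$ with $\|q\|\le1$, and any deterministic strategy making $T$ queries to $(f_1,\dots,f_j)$. Then there is a datum $\omega'=\omega+q\psi$ with $\|\psi\|\le\varepsilon$ such that, in the run on $\omega'$, every query point $p$ with $|q(p)|\ge\varepsilon$ satisfies $U(p)\ge\varepsilon^\Lambda$. Here $U$ is formed from $\omega'$.

Property $\mathcal P_j(1,2)$ always holds. Indeed, the first query point $p$ does not depend on the datum, and one of the two numbers $u_j(p)\pm\varepsilon q(p)$ has modulus at least $\varepsilon|q(p)|$.

**Lemma 4.1.** *Suppose $\mathcal P_j(T,\Lambda)$ holds, and put $\Gamma=1+2bT\Lambda$. Then $\mathcal P_j(RT,\Gamma^R)$ holds for every integer $R\ge1$, with an $\varepsilon_0$ independent of $R$.*

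**Proof.** Assume $\varepsilon\le\min(\varepsilon_0,1/4)$. Divide the run into $R$ periods of $T$ queries, and set

$$\varepsilon_t=\varepsilon^{2\Gamma^{t-1}},\qquad\beta_t=\varepsilon_t^\Lambda,\qquad\alpha_t=\varepsilon(1-2^{-t}),\qquad q_1=q .$$

Note that $\varepsilon_{t+1}=\varepsilon_t\beta_t^{2bT}$. In period $t$, apply $\mathcal P_j(T,\Lambda)$ with $\varepsilon_t$ and $q_t$ to the current datum and to the strategy that continues the run so far. We shall prove that afterwards

$$\text{each query }p\text{ of period }t\text{ with }|q(p)|\ge\alpha_t\text{ has }U(p)\ge\beta_t. \tag{4.2}$$

Given (4.2), define a function $h_p$ for each query $p$ of period $t$. If $|q(p)|<\alpha_t$, put $h_p=(q-q(p))/4$. Otherwise put $h_p=(u_i-u_i(p))/4$, where $u_i$ is a current function with $|u_i(p)|\ge\beta_t$. Then $\|h_p\|\le1$ and $h_p(p)=0$. Set

$$q_{t+1}=q_t\prod_ph_p^b .$$

All later perturbations vanish to order $b$ at these queries. They preserve the answers there, and the values of $U$.

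To prove (4.2), suppose that $|q(p)|\ge\alpha_t$ and $U(p)<\beta_t$. Let $p'$ be a query of a period $s<t$. If $h_{p'}$ is of the first kind, then

$$|h_{p'}(p)|\ge(\alpha_t-\alpha_s)/4\ge2^{-s-3}\varepsilon\ge\beta_s^2 .$$

If it is of the second kind, the function $u_i$ used in it has since changed by at most $2\varepsilon_{s+1}$. Its value at $p$ therefore had modulus at most $\beta_t+2\varepsilon_{s+1}\le\beta_s/2$, and $|h_{p'}(p)|\ge\beta_s/8\ge\beta_s^2$. It follows that

$$|q_t(p)|\ge\varepsilon_1\prod_{s<t}\beta_s^{2bT}=\varepsilon_t .$$

Then $\mathcal P_j(T,\Lambda)$ gives $U(p)\ge\beta_t$, a contradiction.

The total perturbation is $q\psi$ with $\|\psi\|\le\sum_t\varepsilon_t\le\varepsilon$. This bound also justifies each application of $\mathcal P_j(T,\Lambda)$. Since $\alpha_t<\varepsilon$ and $\beta_t\ge\varepsilon^{\Gamma^R}$, the lemma follows. □

**Lemma 4.2.** *If $\mathcal P_j(T,\Lambda)$ holds and $m_{j+1}\ge6bT\Lambda m_j$, then $\mathcal P_{j+1}(T,2bT+3)$ holds.*

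**Proof.** Write $u=u_{j+1}$, $a_l=a_{j+1,l}$ and $M=m_{j+1}$. Constants below are independent of $\varepsilon$, $\omega$, $q$ and the strategy, and $\varepsilon$ is small.

With $u$ and the $a_l$ fixed, the given strategy is a strategy for $(f_1,\dots,f_j)$. Apply $\mathcal P_j(T,\Lambda)$ to it with $\varepsilon/2$, and keep the resulting $f_1,\dots,f_j$. Let $X$ be the set of query points in this run, and put

$$X_0=\{p\in X:\ |q(p)|\ge\varepsilon/2,\ |u(p)|\le\varepsilon\},$$

$$X_1=\{p\in X:\ |q(p)|\ge\varepsilon,\ |u(p)|\le\varepsilon/2\}.$$

By (4.1), $|u_i|^{m_i}\le n\max_{l\le j}|f_l|$ for $i\le j$. So each $p\in X_0$ has an index $l(p)\le j$ with

$$|f_{l(p)}(p)|\ge\varepsilon^{2\Lambda m_j}. \tag{4.3}$$

We first move $u$ away from zero on $X_1$. For $p\in X\setminus X_0$, put $h_p=(q-q(p))/4$ if $|q(p)|<\varepsilon/2$, and $h_p=(u-u(p))/4$ otherwise. Each $h_p$ has modulus at least $\varepsilon/8$ on $X_1$. Hence

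$$\Phi=q\prod_{p\in X\setminus X_0}h_p^b$$

satisfies $|\Phi|\ge\varepsilon^{2bT+1}$ on $X_1$.

Consider the $T+1$ numbers $s=i\varepsilon/(4T)$, $0\le i\le T$. For each $p\in X_1$, at most one of them gives $|u(p)+s\Phi(p)|<\varepsilon^{2bT+2}/(8T)$. So for one of these numbers, $u'=u+s\Phi$ satisfies $|u'|\ge\varepsilon^{2bT+3}$ on $X_1$. At the other queries with $|q|\ge\varepsilon$, we have $|u'|\ge\varepsilon/4$.

It remains to restore the answers. We have

$$u'^M-u^M=s\Phi Z,\qquad Z=\sum_{i=0}^{M-1}u^iu'^{\,M-1-i}.$$

For $v\in\{u,u'\}$, divide $z^i$ by $\prod_{p\in X_0}(z-v(p))^b$. The nodes $v(p)$ have modulus at most $2\varepsilon$. By homogeneity, the coefficients of the remainder are $O(\varepsilon^{i-bT})$. Replacing the powers in $Z$ by these remainders gives $\tilde Z\in\mathcal A$ that agrees with $Z$ to order $b$ on $X_0$, with

$$\|\tilde Z\|=O(\varepsilon^{M-1-2bT}).$$

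Expanding the product below and using (4.3), we can also write

$$1-\prod_{p\in X_0}\Big(1-\frac{f_{l(p)}}{f_{l(p)}(p)}\Big)^b=\sum_{l\le j}B_lf_l,\qquad\|B_l\|=O(\varepsilon^{-2bT\Lambda m_j}).$$

Set $a_l'=a_l-s\Phi\tilde ZB_l$. The hypothesis on $M$ gives $\|\tilde ZB_l\|=O(\varepsilon)$, so the changes of $u$ and the $a_l$ are admissible. They change $f_{j+1}$ by

$$s\Phi\Big(Z-\tilde Z\sum_lB_lf_l\Big).$$

The bracket vanishes to order $b$ on $X_0$, and $\Phi$ does so on $X\setminus X_0$. Hence the run is unchanged. □

Next we place the systems (4.1) inside $\mathcal U(\eta)$.

**Lemma 4.3.** *Let $\bar m$ be adjacent to $F_0$, let $m_i\le\lceil\bar m_i/n\rceil$ for all $i$, and let $\eta>0$. Then there are a point $a\in\Delta$, a polynomial automorphism $u^0$ of $\mathbb C^n$ with $u^0(a)=0$ and $\|u^0_i\|\le1$, and a matrix $V$ over $\mathcal A$, such that $V(a)$ is invertible and*

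$$V\cdot\big((u_1^0)^{m_1},\dots,(u_n^0)^{m_n}\big)^{\mathrm T}\in\mathcal U(\eta/2).$$

**Proof.** Choose $F_1\in\mathcal U(\eta/4)$ having the box $\bar m$ at a point $a$, in coordinates $v$. Let $\zeta$ be the affine coordinates given by the linear part of $v$ at $a$.

By the implicit function theorem, there is a function $u_i^0=\zeta_i-\psi_i(\zeta_{i+1},\dots,\zeta_n)$ vanishing on $\{v_1=\dots=v_i=0\}$. Then $(u_1^0,\dots,u_i^0)=(v_1,\dots,v_i)$ as ideals. A monomial of degree $\bar m_i$ in $u_1^0,\dots,u_i^0$ has an exponent at least $\lceil\bar m_i/n\rceil$. So $v_i^{\bar m_i}$, and hence every component of $F_1$, lies in

$$I=((u_1^0)^{m_1},\dots,(u_n^0)^{m_n}).$$

By Nakayama's lemma, replacing the $\psi_i$ by Taylor polynomials of high degree does not change $I$. The map $u^0$ is then a triangular polynomial automorphism. We scale its components so that $\|u_i^0\|\le1$.

The same generators define an ideal in the polynomial ring whose only zero is $a$. It contains all $(x-a)^\alpha$ with $|\alpha|=D$, for some $D$. Repeated division by the $x_i-a_i$ on the polydisc writes $F_1$ as its Taylor polynomial of degree less than $D$, plus a combination of these monomials with coefficients in $\mathcal A$. That Taylor polynomial belongs to $I$ locally, and hence to the polynomial ideal.

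Thus $F_1=V_1\cdot((u_i^0)^{m_i})_i$ for a matrix $V_1$ over $\mathcal A$. Add to $V_1$ a small multiple of the identity that makes it invertible at $a$. □

**Theorem 4.1.** *For every $\eta>0$ there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and $\lambda\ge1$, every deterministic method for the problem of Section 1 needs at least $c\,\kappa(F_0)\log\lambda-C_0$ queries in the worst case. Here $c>0$ depends only on $n$ and $b$, and $C_0$ only on $F_0$ and $b$.*

**Proof.** Let $\bar m$ attain the maximum in (1.3), and let $M_0=M_0(n,b)$ be large. Let $j_0$ be the least index $j\ge2$ with $\bar m_j\ge M_0$, or $j_0=n+1$ if there is none. Define

$$m_j=1\quad(j<j_0),\qquad m_j=s_jm_{j-1},\quad s_j=\lfloor\bar m_j^{1/(2n)}\rfloor\quad(j\ge j_0).$$

For $j\ge j_0$ we have $m_j\le\bar m_j^{1/2}\le\bar m_j/n$. So Lemma 4.3 provides $a$, $u^0$ and $V$.

Start with $\mathcal P_{j_0-1}(1,2)$, and put $T_{j_0-1}=1$, $\Lambda_{j_0-1}=2$. Write $\Gamma_j=1+2bT_j\Lambda_j$. For $j\ge j_0$ set

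$$R_j=\Big\lfloor\frac{\log s_j}{2\log\Gamma_{j-1}}\Big\rfloor,\qquad T_j=R_jT_{j-1},\qquad\Lambda_j=2bT_j+3 .$$

Inductively, $T_j\le(\log\bar m_j)^n$, and both $\log\Gamma_{j-1}$ and $\log\Gamma_j$ are $O(\log\log\bar m_j)$. If $M_0$ is large, it follows that

$$R_j\ge1,\qquad R_j\gtrsim\frac{\log\bar m_j}{\log\Gamma_{j-1}},\qquad6bT_j\sqrt{s_j}\le s_j .$$

Lemma 4.1 turns $\mathcal P_{j-1}(T_{j-1},\Lambda_{j-1})$ into $\mathcal P_{j-1}(T_j,\sqrt{s_j})$. Lemma 4.2 then gives $\mathcal P_j(T_j,\Lambda_j)$. Moreover,

$$\frac{T_j}{\log\Gamma_j}\gtrsim L(\bar m_j)\,\frac{T_{j-1}}{\log\Gamma_{j-1}} .$$

The factors $L(\bar m_j)$ with $2\le j<j_0$ are bounded. With $T=T_n$ and $\Gamma=\Gamma_n$, we conclude that

$$T/\log\Gamma\ge c\,\kappa(F_0). \tag{4.4}$$

Consider the systems $F_\omega=V\cdot(f_1,\dots,f_n)^{\mathrm T}$ with $\|\omega\|\le\delta^2$. For small $\delta$ they belong to $\mathcal U(\eta)$. Near $a$ the matrix $V$ is invertible, so the zeros of $F_\omega$ are those of $u^0+\varphi$. There is exactly one such zero $a_\omega$ in a fixed neighbourhood of $a$, and $a_\omega=a+O(\delta^2)$. Thus $x_0=a$ is a valid input, and the method must return a point within $\delta^\lambda$ of $a_\omega$.

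Suppose that it uses at most $N$ queries. A query to $F_\omega$ can be answered from a query to $(f_1,\dots,f_n)$. Count the returned point as one more query, and put $R=\lceil(N+1)/T\rceil$. Apply $\mathcal P_n(RT,\Gamma^R)$, given by Lemma 4.1, to the zero datum, with $q=1$ and $\varepsilon=\delta^2$. We obtain $\omega$ for which the returned point $p$ satisfies

$$\delta^{2\Gamma^R}\le U(p)\le C\|p-a_\omega\|\le C\delta^\lambda .$$

For $\delta$ below a threshold independent of $R$ and $\lambda$, this implies $\lambda\le3\Gamma^R$. Therefore

$$N+1\ge T\Big(\frac{\log(\lambda/3)}{\log\Gamma}-1\Big),$$

and (4.4) completes the proof. □

Theorems 3.1 and 4.1 together prove Theorem 1.1.

## 5. Examples

Implied constants in the estimates for $\kappa$ depend only on $n$.

**Proposition 5.1.** *For every $F_0$ satisfying (1.2),*

$$L(\mu)\lesssim\kappa(F_0)\lesssim L(\mu)^{\min(r,n-1)} .$$

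**Proof.** At a zero of a nearby system, the Jacobian has rank at least $n-r$. So an adjacent box has $m_j=1$ for $j\le n-r$, and $m_j\le\mu$ for all $j$. This gives the upper bound.

For the lower bound, it suffices to show that $(1,\dots,1,k)$ is adjacent whenever $k^n<\mu$.

Suppose first that $\|F_0(x)\|\ge\|x\|^k$ near $0$. By Rouché's theorem, $F_0+s(x_1^k,\dots,x_n^k)$ has multiplicity $\mu$ at $0$ for all small $s$. Its multiplicity is at most $k^n$ for large $s$. It is then at most $k^n$ for all but finitely many $s$, since this is a Zariski open condition on a finite jet. This contradicts $k^n<\mu$.

The curve selection lemma now gives a real analytic arc from $0$ on which $\|F_0(x)\|<\|x\|^k$. Complexifying its parameter gives a holomorphic arc on which $F_0=O(\|x\|^k)$. We may assume that $x_n$ has the least order along it.

Near a point $a\ne0$ of the arc, a branch is a graph $x_{<n}=\varphi(x_n)$ over $|x_n-a_n|\le|a_n|/2$. On this disc, $F_0(\varphi(x_n),x_n)=O(|a_n|^k)$. By Cauchy's estimates, the Taylor polynomial $R(x_n)$ of degree less than $k$ of this function at $a_n$ tends to $0$ as $a\to0$. The system $F_0-R(x_n)$ has the box $(1,\dots,1,k)$ at $a$, in the coordinates $(x_{<n}-\varphi(x_n),\,x_n-a_n)$. □

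**Table 1.** The cost per doubling of accuracy near some singular systems.

| | $F_0$ | Order of $\kappa(F_0)$ |
|---|---|---|
| (a) | any system with $n=2$ or $r=1$ | $L(\mu)$ |
| (b) | $(x_1^{m_1},\dots,x_n^{m_n})$, $m_1\le\dots\le m_n$ | $\prod_{j\ge2}L(m_j)$ |
| (c) | $n$ forms of degree $p$ with no common zero except $0$ | $L(p)^{n-1}$ |
| (d) | $(x_1,\ x_2^p+x_3^p,\ x_3^q)$, $2\le p\le q$ | $L(p)^2+L(q)$ |

Row (a) is Proposition 5.1.

In (b), the box $m$ is adjacent. Conversely, let a nearby $F$ have the box $m'$ at $a$, in coordinates $u$. On the plane $x_{>j}=a_{>j}$, its first $j$ equations have multiplicity at most $m_1\cdots m_j\le m_j^n$ at $a$. Hence $\|F(x)\|\ge c\|x-a\|^{m_j^n}$ on this plane near $a$. The plane meets $\{u_1=\dots=u_{j-1}=0\}$ in a set of positive dimension, on which $F=O(\|x-a\|^{m'_j})$. So $m_j'\le m_j^n$.

In (c), $\mu=p^n$, and $F_0$ itself has the box with all entries $\lceil p/n\rceil$. Proposition 5.1 gives the upper bound.

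In (d), $F_0$ has the box $(1,p,p)$, and Proposition 5.1 gives $\kappa\gtrsim L(q)$. Conversely, let a nearby $F=(f_1,f_2,f_3)$ have the box $m$, in coordinates $u$. Then $m_1=1$. If $m_2=1$, we use $m_3\le pq\le q^2$.

If $m_2\ge2$, then $f_1$ can replace $u_1$ as a coordinate without changing the ideal. The gradient of $f_2$ on the surface $f_1=0$ then lies in $(u_2^{m_2-1},u_3^{m_3-1})$, so it has multiplicity at least $m_3-1$. In the coordinates $(x_2,x_3)$ it is close to the gradient of $x_2^p+x_3^p$, which has multiplicity $(p-1)^2$. Hence $m_2\le m_3\le p^2$, and (d) follows.

### 5.1. Comparison

(1) *Multiplicity and rank defect do not determine the cost.* The system $(x_1,x_2^p,x_3^q)$ and the system in (d) both have multiplicity $pq$ and rank defect $2$. Their costs are $L(p)L(q)$ and $L(p)^2+L(q)$. The ratio is unbounded when $p\to\infty$ and $L(q)\ge L(p)^2$.

(2) *Nearly singular systems can be much harder than singular ones.* Let $G$ have the forms in (c) as its terms of lowest degree. Then $G$ has order $p$ on every submanifold of positive dimension through $0$, so all $E_j$ equal $1$. The $\theta$-step for this exact zero therefore doubles the accuracy with a number of evaluations bounded in terms of $n$. Yet no method does so at an average cost below $cL(p)^{n-1}$ uniformly over the nearby systems.

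(3) *Other methods.* Taylor steps alone are uniform, but cost $(2\mu+1)^n$ evaluations per doubling. The methods of [11,13–15] are analysed at an exact singular zero, and [10] treats rank defect one. Algorithm 2.2 handles every rank defect and continues inside clusters to any accuracy. Its asymptotic cost is within a factor depending only on $n$ of the best possible for each $F_0$. Counting single components of $F$, as in Brown's method, changes only that factor.

(4) *Scope.* The results concern complex zeros, exact values, deterministic methods and fixed $n$. We have not estimated $\eta_0$, $\delta_0$ or $C_0$, and the proofs suggest that they are far from practical. No numerical experiments were made.
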